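\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\y}{\mathbf{y}}
\def\eps{\epsilon}

\title{Gluing marginals: learning shallow quantum states on locally tree-like expanders and hyperbolic surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a shallow quantum circuit is determined by its marginals, but uniqueness does not tell us how to prepare the state again. Efficient reconstruction is known on lattices, where it relies on coverings that expanders do not admit. We give a reconstruction method for known bounded-degree graphs that unfold into trees away from isolated defects. For circuits of constant depth $D$, these include all graphs of girth greater than $4D$, almost all regular graphs of a fixed degree, and regular tilings of closed hyperbolic surfaces without noncontractible loops of length at most $4D$. On such a graph, for arbitrary unknown gates, $\mathcal{O}(n\log n/\eps^2)$ Pauli measurements and polynomial time suffice to find a constant-depth circuit with ancillas that prepares the $n$-qubit output to error $\eps$. The algorithm comes from a local-to-global theorem: marginals that a shallow circuit can reproduce on each ball of constant radius can be reproduced everywhere by one deeper, but still constant-depth, circuit with ancillas. For exact marginals of Clifford circuits we prove this principle on every bounded-degree graph. The case of arbitrary gates on arbitrary graphs remains open.
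\end{abstract}

\section{Introduction}

Much of what we can observe about a many-body system is contained in its marginals, the reduced density matrices of a few particles. They are cheap to store, and overlapping tomography and classical shadows estimate all of them at once from few samples~\cite{CW20,HKP20}. Returning from the marginals to the state is much harder. Deciding whether they are compatible with any state is QMA-complete~\cite{Liu06,BG22}. When they single out one state, they do so robustly~\cite{YSCZ26}, yet computing even one further marginal can remain hard~\cite{KRR26}.

Low circuit complexity is the natural place to look for an exception. Yu and Wei~\cite{YW23} showed that the output of a depth-$D$ circuit, on any interaction graph, is robustly determined by its marginals on light cones; see also~\cite{RF24}. They proposed the tuple of marginals as a data structure and pointed out two computational difficulties. One is to recognize the tuples that come from a state of low complexity. The other is to turn such a tuple into a circuit. A circuit that explains the marginals in one small ball is easy to find. It is far from unique, however, and circuits found in neighboring balls need not share a single gate.

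On lattices the reconstruction problem is solved. Chains are covered by matrix product state tomography~\cite{CPF10}, and Huang et al.\ treated two dimensions~\cite{HLB24}. Landau and Liu~\cite{LL25} and, independently, Kim, Kim and Ranard~\cite{KKR24} gave polynomial-time algorithms in every fixed dimension. Hu et al.\ recently extended this approach to mixed lattice states in the trivial phase~\cite{HKK26}. The last three algorithms cover the lattice by a few layers of patches that are large compared with their boundaries. Landau and Liu ask about other geometries. On an expander, the boundary of every patch is comparable to its volume, and their covering schemes do not exist (Fact~\ref{nocover}). Since a random regular graph is an expander, this excludes the typical interaction graph.

This paper shows that expansion is not itself an obstacle. We introduce \emph{unfoldable} graphs, which include all graphs of girth greater than $4D$, almost all regular graphs, and regular tilings of closed hyperbolic surfaces without short noncontractible loops. Fix the depth, the degree and the unfolding parameter, and suppose the graph and its unfolding are known. We learn a constant-depth circuit with ancillas for the output of any depth-$D$ circuit on the graph, in polynomial time, from $\mathcal{O}(n\log n/\eps^2)$ copies measured in random Pauli bases (Theorem~\ref{learn}). Neither the gates nor their arrangement in layers is known to the learner. The number of copies is optimal up to the logarithm.

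The underlying statement needs no promise about a global state. On an unfoldable graph, suppose that on each ball of a certain constant radius some depth-$D$ circuit reproduces the given marginals to error $\zeta$. Then one constant-depth circuit with ancillas reproduces all of them to error $\mathcal{O}(\zeta)$, with a constant independent of $n$ (Theorem~\ref{glue}). On these graphs, this solves the marginal problem of~\cite{YW23} when a larger constant depth and ancillas are allowed in the answer.

The intuition is to change the space on which the state lives. A circuit lifts to every covering graph, and its small marginals lift with it. We begin with one bounded piece of a tree for each vertex, where the lifted state is easy to prepare. We then fold these pieces together until the original graph appears. Each fold discards two branches and damages a bounded region, which we repair by the replacement process of~\cite{LL25}. After the repair, the state again looks locally like the target. The damage therefore never spreads, however fast the graph expands. The closest precedent we know is the work of Hastings~\cite{Has13}. He used maps to one-dimensional complexes, and their covers, to construct shallow ground states of commuting Hamiltonians under a technical condition. That construction starts from a commuting Hamiltonian, which the marginals of a general shallow state do not supply.

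For Clifford circuits and exact marginals, we remove the geometric assumption altogether: the local-to-global principle holds on every graph of bounded degree (Theorem~\ref{clifford}). In particular, no state of a code with a logical qubit can share with another code state a full set of large enough marginals that all look like those of shallow Clifford circuits. Homological methods have been applied to translation-invariant stabilizer Hamiltonians~\cite{Haa13}, where the dimension of the lattice bounds the length of a resolution. We replace dimension by a lemma valid for all bounded-degree graphs. Its proof uses the exponential shifts of Miller, Peng and Xu~\cite{MPX13} and is inspired by bounds on width in terms of volume~\cite{Pap20}. We combine it with a discrete form of the collating formula of Bott and Tu~\cite{BT82}.

\section{Preliminaries}

\subsection{Graphs and quantum circuits}

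Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, one qubit per vertex, and degree at most $\Delta\ge2$. The ball $B_r(v)$ of radius $r$ has at most $\Delta^{r+1}$ vertices. The components of a vertex set are those of the subgraph it induces. We fix $D\ge1$ and write
\[
A^r=\{v:\dist(v,A)\le rD\}.
\]

A \emph{depth-$D$ circuit on $G$} consists of $D$ layers of one- and two-qubit unitaries. Gates in a layer have disjoint supports, and two-qubit gates act on edges. Its output is $\ket\psi=U\ket0^{\otimes n}$, and $\psi=\op\psi\psi$. Conjugation by $U$ or $U^\dagger$ sends an operator on $A$ to an operator on $A^1$. Dually, the marginal on $A$ of $UMU^\dagger$ or $U^\dagger MU$ is obtained from $M_{A^1}$ by a unitary and a partial trace.

An \emph{extended circuit on $G$} has a bounded number of qubits at each vertex, all starting in $\ket0$. Its two-qubit gates act within a vertex or across an edge. Its output is the reduced state of one designated qubit per vertex. Such a circuit can reset a qubit by swapping it with a fresh ancilla.

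\subsection{Local Hamiltonian of a circuit}

For a depth-$D$ circuit $U$, let
\[
Q_{U,j}=U\op11_jU^\dagger .
\]
These commuting projectors, supported on the balls $B_D(j)$, are the terms of the parent Hamiltonian in~\cite{YW23}. We need to compare the terms of different circuits.

\begin{lemma}\label{compare}
Let $U,U'$ be depth-$D$ circuits with outputs $\psi,\psi'$, and let $\delta=\tr(Q_{U,j}\psi')$.
\begin{enumerate}
\item[(i)] $Q_{U,j}\le 2\delta I+2\sum_{i\in B_{2D}(j)}Q_{U',i}$.
\item[(ii)] $\delta\le\|\psi_B-\psi'_B\|_1^2$, where $B=B_{3D}(j)$.
\item[(iii)] For every state $\sigma$ and set $A$, $\|\sigma_A-\psi_A\|_1^2\le4\sum_{i\in A^1}\tr(Q_{U,i}\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q=Q_{U,j}$. The operator $U'^\dagger QU'$ is supported on $B_{2D}(j)$.

(i) The projector $\Pi=\prod_{i\in B_{2D}(j)}(I-Q_{U',i})$ therefore satisfies $\Pi Q\Pi=\delta\Pi$. For a unit vector $v$,
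\[
\|Qv\|^2\le2\|Q\Pi v\|^2+2\|(I-\Pi)v\|^2\le 2\delta+2\sum_{i\in B_{2D}(j)}\|Q_{U',i}v\|^2 .
\]

(ii) The operator $U'^\dagger Q\psi'U'$ has trace norm $\sqrt\delta$. It is a tensor product of an operator on $B_{2D}(j)$ with $\op00$ on the other qubits, so its marginal on $B_{2D}(j)$ has the same norm. That marginal is obtained from $Q\psi'_B$ by a unitary and a partial trace. Since $Q\psi_B=0$, we get $\sqrt\delta\le\|Q(\psi'_B-\psi_B)\|_1\le\|\psi'_B-\psi_B\|_1$.

(iii) The marginal of $U^\dagger\sigma U$ on $A^1$ has overlap at least $1-\sum_{i\in A^1}\tr(Q_{U,i}\sigma)$ with the all-zero state. Convert this overlap to trace norm and apply the gates that determine the marginal on $A$.
\end{proof}

\subsection{Locally shallow marginals}

Let $\tau=(\tau_j)_{j\in V}$ be a tuple of Hermitian matrices, with $\tau_j$ acting on $B_{3D}(j)$. A state $\sigma$ \emph{fits $\tau_j$ within $\zeta$} if $\|\sigma_{B_{3D}(j)}-\tau_j\|_1\le\zeta$.

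\begin{definition}
An \emph{$(R,\zeta)$-atlas} for $\tau$ is a family $(U_x)_{x\in V}$ of depth-$D$ circuits on $G$ such that the output $\psi_x$ of $U_x$ fits $\tau_j$ within $\zeta$ for every $j\in B_R(x)$.
\end{definition}

We call $U_x$ a \emph{chart} and write $Q_{x,j}=Q_{U_x,j}$. Gates outside $B_{R+4D}(x)$ do not affect the condition, so we take them to be trivial. No agreement is required between the gates of different charts.

\section{Unfolding an interaction graph}

\subsection{An observation about covers}

A closed walk in a graph is \emph{reducible} if repeatedly deleting backtracks $u\to v\to u$ turns it into the empty walk.

\begin{definition}\label{unfold}
Let $H$ be a spanning subgraph of $G$. Assign to every oriented edge $uv$ of $G$ a walk $\gamma(uv)$ in $H$ from $u$ to $v$, so that $\gamma(vu)$ is its reverse and $\gamma(e)=e$ for edges of $H$. Extend $\gamma$ to walks by concatenation. A vertex $j$ is \emph{regular} if $\gamma$ sends every closed walk at $j$ of length at most $4D$ to a reducible walk. Let $Z$ be the set of remaining, \emph{singular}, vertices. The pair $(H,\gamma)$ is a \emph{$(D,b)$-unfolding} if every $\gamma(uv)$ has length at most $b$ and every component of $Z^{10}$ has at most $b$ vertices.
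\end{definition}

A \emph{cover} of a graph is a possibly infinite graph with a homomorphism onto it that is bijective on the edges at each vertex. Every cover $\hat H$ of $H$ defines a cover $\hat G$ of $G$ on the same vertex set. The lift of an edge $uv$ at a vertex $w$ over $u$ ends where the lift of $\gamma(uv)$ from $w$ ends.

A circuit $U$ on $G$ lifts to a circuit $\hat U$ on $\hat G$ of the same depth, by applying each gate on all lifts of its support. For a vertex $w$ of $\hat G$, put $Q_{x,w}=\hat U_x\op11_w\hat U_x^\dagger$. This is a local operator even if $\hat G$ is infinite. All states on covers below differ from $\ket0$ on only finitely many qubits.

\begin{observation}\label{lift}
Given an $(R,\zeta)$-atlas, let $w$ lie over a regular vertex $j$, and let $x,y\in B_R(j)$. Then, on $\hat G$,
\[
Q_{x,w}\le8\zeta^2I+2\sum_{w'\in B_{2D}(w)}Q_{y,w'} .
\]
\end{observation}

\begin{proof}
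Two walks of length at most $2D$ from $j$ with a common endpoint form a closed walk with reducible image under $\gamma$. Their lifts from $w$ thus have a common endpoint, and $B_{2D}(w)$ projects bijectively onto $B_{2D}(j)$. The all-zero expectation of $\hat U_y^\dagger Q_{x,w}\hat U_y$ involves only gates that touch $B_{2D-1}(w)$. It therefore equals $\tr(Q_{x,j}\psi_y)$, which is at most $4\zeta^2$ by Lemma~\ref{compare}(ii). Apply Lemma~\ref{compare}(i) on $\hat G$.
\end{proof}

\subsection{Examples: large girth, random graphs and surfaces}

\begin{fact}\label{examples}
The following graphs have $(D,b)$-unfoldings, computable in polynomial time.
\begin{enumerate}
\item[(i)] Every graph of girth greater than $4D$, with $b=1$.
\item[(ii)] A uniformly random $\Delta$-regular graph, with probability $1-o(1)$ as $n\to\infty$, with $b=b(\Delta,D)$.
\item[(iii)] The graph of a given tiling of a closed flat or hyperbolic surface by regular $p$-gons, $\Delta$ at each vertex, in which every closed walk of length at most $4D$ is contractible on the surface. Here $b=b(p,\Delta,D)$.
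\end{enumerate}
\end{fact}

\begin{proof}
(i) Take $H=G$. Then $Z$ is empty.

(ii) Again take $H=G$. A singular vertex lies within distance $2D$ of a cycle of length at most $4D$. With probability $1-o(1)$, the graph has no subgraph of bounded size with more edges than vertices~\cite{Wor99}. In that case distinct short cycles are more than $30D$ apart, and each component of $Z^{10}$ lies within distance $12D$ of a single one.

(iii) A closed walk of length at most $4D$ lifts to a closed walk in the tiling of the plane, and up to symmetry there are finitely many of these. Hence there is $a=a(p,\Delta,D)$ such that any such walk can be contracted across faces within distance $a$ of its base point.

Choose a maximal set of \emph{root} faces at mutual distance greater than $2a+20D+1$. Grow a breadth-first forest from the roots in the dual graph. By maximality, its depth is bounded in terms of $p,\Delta,D$. For each non-root face $f$, let $e_f$ be the edge through which the forest joins $f$ to its parent. Let $H$ be $G$ without the edges $e_f$. Starting from the leaves, define $\gamma(e_f)$ as the image under $\gamma$ of the rest of the boundary of $f$. These walks have bounded length, and the boundary of every non-root face has reducible image. Every singular vertex is therefore within distance $a$ of a root, so each component of $Z^{10}$ lies within distance $a+10D$ of a single root.
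\end{proof}

A covering scheme in the sense of~\cite[Definition 4]{LL25} consists of $m$ layers of small sets, disjoint within each layer, such that every ball of radius $(2m-1)D$ lies in one of the sets. Such schemes do not exist on expanders, among them almost all regular graphs of degree at least three~\cite{Bol88}, once $D$ exceeds a constant.

\begin{fact}\label{nocover}
Suppose that adding its neighbors enlarges every set of at most $n/2$ vertices by a factor of at least $1+\alpha$, and that $(1+\alpha)^D\ge2$. Then $G$ has no covering scheme with sets of size at most $n/2$.
\end{fact}

\begin{proof}
At most $2^{1-2m}|S|$ balls of radius $(2m-1)D$ fit in such a set $S$. All layers together contain at most $m2^{1-2m}n<n$ of them.
\end{proof}

\section{A property of locally shallow marginals}

In this section we prove that the charts of an atlas can be glued.

\begin{theorem}\label{glue}
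For all $\Delta,D,b$ there are constants $C,D'$ with the following property. Let $G$ have degree at most $\Delta$ and a given $(D,b)$-unfolding, and let $R=17bD$. From an $(R,\zeta)$-atlas for $\tau$ one can construct, in polynomial time, an extended circuit on $G$ of depth $D'$, with at most $C$ qubits per vertex, whose output $\sigma$ satisfies:
\begin{enumerate}
\item[(i)] $\sigma$ fits every $\tau_j$ within $C\zeta$;
\item[(ii)] if the output $\psi$ of some depth-$D$ circuit on $G$ fits every $\tau_j$ within $\zeta$, then $\|\sigma-\psi\|_1\le C\sqrt n\,\zeta$.
\end{enumerate}
\end{theorem}

\subsection{Repairing a bounded region}

Over a singular vertex the lifted charts may disagree, so we follow only one chart there. Choose a vertex $x_K$ in each component $K$ of $Z^{10}$, and define lists of charts by
\[
L(j)=\begin{cases}B_R(j)&\text{if $j$ is regular,}\\ \{x_K\}&\text{if $j\in K$ is singular.}\end{cases}
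\]
Since $|K|\le b\le R$, we have $x_K\in L(j)$ for every $j\in K$. A vertex $w$ of a cover $\hat G$ inherits the list of the vertex below it. We call $w$ \emph{$\eta$-good} in a state $\sigma$ if $\tr(Q_{x,w}\sigma)\le\eta$ for all $x\in L(w)$. From now on $\eta\ge4\zeta^2$ and $\lambda=2+2\Delta^{2D+1}$.

The next lemma analyzes the replacement process of~\cite{LL25} in these terms.

\begin{lemma}\label{replace}
Let $A$ be a finite set in $\hat G$. Suppose that for each component $M$ of $A^4$ some $y_M$ lies in the lists of all vertices of $M$. For each $M$, undo $\hat U_{y_M}$, reset $A\cap M$ to $\ket0$, and redo $\hat U_{y_M}$. If all vertices outside $W$ were $\eta$-good, then afterwards all vertices outside
\begin{equation}\label{bad}
(W\setminus A^2)\ \cup\ \bigl(A^2\cap(W\setminus A)^2\bigr)
\end{equation}
are $\lambda\eta$-good. In particular, so are all vertices outside $(W\setminus A)^2$.
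\end{lemma}

\begin{proof}
Gates outside the light cone of $A\cap M$ cancel. The channel for $M$ thus has depth $2D+1$ and acts on $(A\cap M)^1\subseteq M$. If $w\notin A^2$, no qubit in $B_D(w)$ is touched, so the expectations at $w$ do not change.

Now let $w\in A^2\setminus(W\setminus A)^2$. The ball $B_{2D}(w)$ lies in one component $M$. The channels of other components act on disjoint qubits and can be ignored. Put $y=y_M$. The channel for $M$ sets the expectation of $Q_{y,w'}$ to zero for $w'\in A\cap M$ and preserves it for all other $w'$. Each $w'\in B_{2D}(w)$ is in $A$ or outside $W$, so all these expectations are now at most $\eta$. If $w$ lies over a singular vertex, then $L(w)=\{y\}$ and we are done. Otherwise Observation~\ref{lift} bounds the expectation of each $Q_{x,w}$ with $x\in L(w)$ by $8\zeta^2+2\Delta^{2D+1}\eta\le\lambda\eta$.
\end{proof}

\begin{lemma}\label{repair}
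Let $X$ be a finite set in $\hat G$ such that every component of $X^6$ projects into a ball of radius $R$ in $G$. Suppose all vertices outside $X\cup Y$ are $\eta$-good. Two applications of Lemma~\ref{replace}, acting within $X^3$, make all vertices outside $Y^4$ $\lambda^2\eta$-good. If $Y\cap X^6=\emptyset$, they make all vertices outside $Y$ $\lambda^2\eta$-good.
\end{lemma}

\begin{proof}
Let $A_1$ be the part of $X$ over $Z^6$. Each component of $A_1^4$ projects into one component $K$ of $Z^{10}$. Apply Lemma~\ref{replace} to $A_1$ with the charts $x_K$. The remaining exceptions lie in $A_2\cup Y^2$, where $A_2=(X\setminus A_1)^2$.

The set $A_2^4=(X\setminus A_1)^6$ lies over regular vertices. Each of its components projects into some ball $B_R(y)$, and then $y$ belongs to all lists on that component. Applying Lemma~\ref{replace} to $A_2$ leaves exceptions only in $Y^4$.

If $Y\cap X^6=\emptyset$, then $Y^2$ meets neither $A_1^2$ nor $A_2^2$. By \eqref{bad}, the exceptions lie in $A_2\cup Y$ after the first step and in $Y$ after the second.
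\end{proof}

\subsection{Folding the covers}

For $F\subseteq E(H)$, define a cover $\hat H_F$ of $H$ as follows. Start with the graph $(V,F)$, called the \emph{core}. For every edge of $H$ outside $F$ and each of its two orientations $uv$, hang from $u$ the tree of nonbacktracking walks in $H$ that begin with $uv$. Each walk lies over its endpoint. The \emph{height} of a vertex is the length of the corresponding walk, and core vertices have height zero. Let $\hat G_F$ be the associated cover of $G$. An edge of $\hat G_F$ changes the height by at most $b$.

The cover $\hat H_\emptyset$ is a disjoint union of $n$ trees, one rooted at each core vertex, while $\hat G_{E(H)}=G$. Adding an edge $e$ to $F$ deletes the two trees that hang by $e$ and inserts $e$ into the core. It creates no vertices and changes no heights.

\begin{proof}[Proof of Theorem~\ref{glue}]
Choose an endpoint $u_e$ of each edge $e$ of $H$. Greedily partition $E(H)$ into $m\le\Delta^{2R+3}$ classes so that $\dist_G(u_e,u_{e'})>2R+1$ for distinct edges of a class. Let $F_t$ be the union of the first $t$ classes, and let $\eta_t=4\lambda^{2t+2}\zeta^2$. For $t=0,\dots,m$ we prepare a state on $\hat G_{F_t}$ in which
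\begin{equation}\label{invariant}
\text{every vertex of height at most $7bD$ is $\eta_t$-good.}
\end{equation}

For $t=0$, start from the all-zero state. Let $X$ consist of the vertices of height at most $11bD$, and let $Y$ consist of all the others. A component of $X^6$ lies in one tree and projects to within distance $11bD+6D\le R$ of its root. The goodness hypothesis of Lemma~\ref{repair} is vacuous, so we may take $\eta=4\zeta^2$. Every vertex of $Y^4$ has height greater than $7bD$, which gives \eqref{invariant}.

To pass from $t-1$ to $t$, discard the qubits of the deleted trees. The remaining qubits are the vertices of $\hat G_{F_t}$. Let $X$ consist of the vertices within distance $bD$, measured in $\hat H_{F_t}$, of a core vertex $u_e$ with $e$ in the $t$-th class. Let $Y$ consist of the vertices of height greater than $7bD$.

The projector $Q_{x,w}$ is built from gates along walks of length at most $D$ from $w$. These walks are determined by lifts of walks in $H$ of length at most $bD$. If $w\notin X$, no such lift uses a newly inserted edge, so it is the same in the old and the new cover. Hence $Q_{x,w}$ is the same operator on the same qubits as before. All vertices outside $X\cup Y$ are therefore $\eta_{t-1}$-good in the new cover.

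Vertices of $X^6$ have height at most $bD+6bD$, so $Y\cap X^6=\emptyset$. Moreover, $X^6$ projects into the union of the balls $B_R(u_e)$, which are pairwise disjoint and nonadjacent. Each component of $X^6$ thus projects into one of them. Lemma~\ref{repair} restores \eqref{invariant}.

At $t=m$ we have a state $\sigma$ on $G$ in which every vertex is $\eta_m$-good. Only qubits of height at most $14bD$ were touched, and a bounded number of these lie over each vertex of $G$. Every gate lies over a vertex or an edge. The process is therefore an extended circuit on $G$ of depth at most $2(m+1)(2D+1)$.

For each $j$, some $y\in B_R(j)$ lies in all lists on $B_{4D}(j)$. If this ball has no singular vertex, take $y=j$. Otherwise the ball lies in one component $K$ of $Z^{10}$, and we take $y=x_K$. Lemma~\ref{compare}(iii) gives
\[
\|\sigma_{B_{3D}(j)}-\tau_j\|_1\le2\sqrt{\Delta^{4D+1}\eta_m}+\zeta,
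\]
which proves (i). For (ii), let $U$ prepare $\psi$. Lemma~\ref{compare}(i) and (ii), applied on $G$ to $U$ and $U_y$, give $\tr(Q_{U,j}\sigma)\le\lambda\eta_m$. Part (iii) with $A=V$ then gives $\|\sigma-\psi\|_1\le2\sqrt{n\lambda\eta_m}$.
\end{proof}

\section{Learning a circuit for a shallow state}

In this section $\Delta,D,b$ are fixed, the graph $G$ is given with a $(D,b)$-unfolding, and $R,C,D'$ are as in Theorem~\ref{glue}. All error parameters lie in $(0,1)$.

\subsection{The marginal problem}

\begin{corollary}\label{marginal}
Given $\tau$ and $\zeta$, one can find one of the following in time polynomial in the input size and $1/\zeta$:
\begin{enumerate}
\item a vertex $x$ such that no depth-$D$ circuit on $G$ has an output that fits all $\tau_j$, $j\in B_R(x)$, within $\zeta/2$;
\item an extended circuit satisfying the conclusions of Theorem~\ref{glue}.
\end{enumerate}
\end{corollary}

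\begin{proof}
A chart has a bounded number of gates and of possible gate arrangements. For each $x$, list $(2/\zeta)^{\mathcal O(1)}$ circuits on $B_{R+4D}(x)$ whose outputs form a $\zeta/4$-net, in trace norm, of all depth-$D$ outputs there. For each circuit, compute its largest error on the $\tau_j$ with $j\in B_R(x)$ to accuracy $\zeta/8$. Accept it if the computed value is at most $7\zeta/8$. If none is accepted, the first alternative holds at $x$. If one is accepted for every $x$, we have an $(R,\zeta)$-atlas.
\end{proof}

\subsection{Tomography}

\begin{theorem}\label{learn}
Fix $\Delta,D,b$, and let $G$ be a given graph of degree at most $\Delta$ with a given $(D,b)$-unfolding. Let $\psi$ be the output of an unknown depth-$D$ circuit on $G$. From $\mathcal{O}(n\log n/\eps^2)$ copies of $\psi$, with every qubit measured in a random Pauli basis, one can compute in time $\mathrm{poly}(n/\eps)$ a constant-depth extended circuit on $G$ whose output $\sigma$ satisfies $\|\sigma-\psi\|_1\le\eps$ with probability at least $0.99$.
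\end{theorem}

\begin{proof}
Let $\zeta=\eps/(C\sqrt n)$. Random Pauli measurements on $\mathcal{O}(\log n/\zeta^2)$ copies estimate $n$ marginals of bounded size to trace-norm error $\zeta/2$, with probability at least $0.99$~\cite{HKP20,YW23}. Let $\tau$ be the estimates on the balls $B_{3D}(j)$, and run Corollary~\ref{marginal}. The unknown circuit rules out the first alternative. Theorem~\ref{glue}(ii) gives the error bound.
\end{proof}

The theorem applies to all graphs of Fact~\ref{examples}. Product states already require $\Omega(n/\eps^2)$ copies~\cite{YW23}.

The constants grow quickly with $D$. For girth greater than $4D$, the proof gives $D'=\Delta^{\mathcal O(D)}$, sample complexity $\exp(\Delta^{\mathcal O(D)})\,n\log n/\eps^2$, and running time $(n/\eps)^{\Delta^{\mathcal O(D)}}$. For $D\le c\log\log n$ with a small constant $c=c(\Delta)$, the number of copies remains polynomial and the time is quasipolynomial.

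\subsection{Testing the circuit complexity of a state}

\begin{corollary}
For $G$ as in Theorem~\ref{learn}, a quantum algorithm running in time $\mathrm{poly}(n/\eps)$ distinguishes the following cases with probability at least $0.9$, given copies of $\rho$:
\begin{enumerate}
\item $\rho$ is the output of a depth-$D$ circuit on $G$;
\item $\|\rho-\sigma\|_1>\eps$ for every output $\sigma$ of an extended circuit on $G$ of depth $D'$ with at most $C$ qubits per vertex.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the learner with error $\eps^2/100$, and reject if it finds no atlas. Otherwise prepare copies of its output $\sigma$ and estimate $\tr(\rho\sigma)$ to accuracy $\eps^2/20$ by swap tests. Accept if the estimate is at least $1-\eps^2/8$. In the first case, a successful run of the learner gives $\tr(\rho\sigma)\ge1-\eps^2/200$. In the second, $\tr(\rho\sigma)\le1-\|\rho-\sigma\|_1^2/4<1-\eps^2/4$.
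\end{proof}

\section{Clifford circuits on arbitrary graphs}

We now drop the unfolding and assume instead that the charts are exact and consist of Clifford gates.

\begin{theorem}\label{clifford}
For all $\Delta,D$ there are constants $R,D''$ with the following property. Let $G$ be any graph of degree at most $\Delta$, and suppose $\tau$ has an $(R,0)$-atlas of depth-$D$ Clifford circuits. Then exactly one state has the marginals $\tau$. It is a pure stabilizer state, and it is the output of an extended Clifford circuit on $G$ of depth $D''$ with at most $D''$ qubits per vertex.
\end{theorem}

We may assume that $G$ is connected. The plan is to measure local stabilizers and correct the outcomes by a local rule. Each chart provides a correction that works near its center, and the next lemma lets us combine them.

\subsection{A lemma about bounded-degree graphs}

Call a tuple $\y=(y_0,\dots,y_m)$ of vertices an \emph{$\ell$-path} if consecutive entries are at distance at most $\ell$. Let $\partial_i\y$ be $\y$ without $y_i$. For a set $X\subseteq V$, let $\partial X$ be the formal sum over $\F$ of the sets $X\setminus\{x\}$ with $x\in X$. Extended linearly, this satisfies $\partial\partial=0$.

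\begin{lemma}\label{dimension}
For all $\Delta\ge2$ and $\ell\ge1$ there is $k\ge1$ with the following property. On every finite connected graph of degree at most $\Delta$, one can assign to each tuple $\y=(y_0,\dots,y_m)$ with $-1\le m\le k$ a formal sum $\phi(\y)$ of $(m+1)$-element vertex sets, so that:
\begin{enumerate}
\item[(i)] the empty tuple goes to the empty set, and $\partial\phi(\y)=\sum_i\phi(\partial_i\y)$ for $m\ge0$;
\item[(ii)] if $\y$ is an $\ell$-path, every set in $\phi(\y)$ lies in $B_{3k\ell}(y_i)$ for all $i$;
\item[(iii)] $\phi(y_0,\dots,y_k)=0$ for every $\ell$-path $(y_0,\dots,y_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=10\ell\ln\Delta$ and $k=\lceil(2e\beta\ell\Delta^{12\ell})^2\rceil$. Give the vertices independent exponential variables $\xi_x$ of rate $\beta$. For a tuple $\y$ and a probability vector $\mu=(\mu_0,\dots,\mu_m)$, give $x$ the \emph{score} $\xi_x-c_x(\mu)$, where
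\[
c_x(\mu)=\sum_i\mu_i\dist(x,y_i).
\]
A vertex of maximal score \emph{leads} at $\mu$. Let $\phi(\y)$ be the sum of all $(m+1)$-element sets whose members all lead at some common $\mu$.

(i) For a nonempty set $X$, equality of all scores in $X$ is a system of $|X|-1$ equations on the affine space $\sum_i\mu_i=1$. If their linear parts are dependent, solvability imposes a nontrivial linear condition on $\xi$. Almost surely, therefore, every such system has either no solution or a solution space of dimension $m+1-|X|$. For $m=0$ this gives a unique leader, as required.

For $m\ge1$, fix a set $Y$ of size $m$. The points at which all of $Y$ leads, if there are any, are cut out of a line by the inequalities $\mu_i\ge0$ and the comparisons with other scores. By the dimension count, applied to $\y$ and its subtuples, no inequality is tight on the whole line and no two are tight at one point. These points thus form a segment, with one tight inequality at each end and none in between. The tight inequalities correspond exactly to the occurrences of $Y$ in $\partial\phi(\y)+\sum_i\phi(\partial_i\y)$. There are zero or two, which proves (i).

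(ii) Suppose that all $\xi_x\le k$. On an $\ell$-path the score of $y_0$ is at least $-k\ell$, so a leader $x$ has $c_x(\mu)\le k+k\ell$. It is then within distance $2k\ell$ of some $y_i$, and within $3k\ell$ of all of them.

(iii) Fix an $\ell$-path $(y_0,\dots,y_k)$, and let only the vertices of $B_{3k\ell}(y_0)$ compete. We bound the probability that $k+1$ of them lead simultaneously somewhere. In the coordinates $u_i=\mu_i+\dots+\mu_k$, the simplex is $1\ge u_1\ge\dots\ge u_k\ge0$, of volume $1/k!$. Moreover,
\[
c_x=\dist(x,y_0)+\sum_{i=1}^ku_i\bigl(\dist(x,y_i)-\dist(x,y_{i-1})\bigr)
\]
has all its partial derivatives in $[-\ell,\ell]$.

Let $|X|=k+1$. All of $X$ leads at $u$ with score $z$ exactly when $\xi_x=z+c_x(u)$ for $x\in X$ and $\xi_x\le z+c_x(u)$ for the other competitors. Consider the affine map $(z,u)\mapsto(z+c_x(u))_{x\in X}$. Subtracting one row of its matrix from the others and using Hadamard's inequality bounds its Jacobian by $(2\ell\sqrt k)^k$. If the Jacobian vanishes, the event has probability zero. In either case, with $g$ the exponential density, its probability is at most
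\[
(2\ell\sqrt k)^k\int du\int dz\ \prod_{x\in X}g(z+c_x)\prod_{x\notin X}\Pr[\xi_x\le z+c_x].
\]
Single out one $x_*\in X$, and use $g(t)\le\beta\Pr[\xi_x>t]$ for the other $k$ members. The inner integral is then at most $\beta^k$ times the probability that, at the fixed point $u$, the set $X$ holds the $k+1$ highest scores and $x_*$ is last among them. These events are disjoint for different $X$. Summing over $X$ gives the bound
\[
\frac{(2\beta\ell\sqrt k)^k}{k!}\le\Bigl(\frac{2e\beta\ell}{\sqrt k}\Bigr)^k\le\Delta^{-12k\ell}.
\]

Let $\mathcal B_v$ be the event that $\xi_v>k$ or that such a tie occurs for some $\ell$-path of $k$ steps starting at $v$. There are at most $\Delta^{2k\ell}$ such paths, so $\Pr[\mathcal B_v]\le2\Delta^{-10k\ell}$. The event depends only on the variables in $B_{3k\ell}(v)$. It shares variables with at most $\Delta^{7k\ell}$ events, itself included. Since $2e\Delta^{-3k\ell}<1$, the symmetric Lov\'asz local lemma~\cite{AS16} shows that with positive probability no $\mathcal B_v$ occurs. Then (ii) holds, so all true leaders are among the competitors, and (iii) follows.
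\end{proof}

\subsection{A local decoder}

\begin{proof}[Proof of Theorem~\ref{clifford}]
Take $k$ and $\phi$ from Lemma~\ref{dimension} with $\ell=4D$, and put $R=18kD$.

\medskip\noindent\emph{Step 1: checks and local corrections.}
Let $z_{x,j}$ and $\bar z_{x,j}$ be the Pauli $Z$ and $X$ operators on qubit $j$, conjugated by $U_x$. When $x\in B_R(j)$, call $z_{x,j}$ a \emph{check} located at $j$. If also $y\in B_R(j)$, then $\psi_x$ and $\psi_y$ agree on its support, so it stabilizes $\psi_y$. Hence, signs included,
\begin{equation}\label{relation}
z_{x,j}=\prod_{i\in J}z_{y,i}\qquad\text{for some }J\subseteq B_{2D}(j).
\end{equation}
Two checks with overlapping supports, located at $j$ and $j'$, both stabilize $\psi_j$. Thus all checks commute.

Let $C_0=\F^{2V}$ be the space of Pauli operators modulo phases, with commutation form $\langle\cdot,\cdot\rangle$. Its basis vectors are the single-qubit $X$ and $Z$ operators, each located at its qubit. Let $C_{-1}$ have one coordinate for each check, and let $d:C_0\to C_{-1}$ be the syndrome map.

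Call $s\in C_{-1}$ \emph{admissible} if $s(x,j)=\sum_{i\in J}s(y,i)$ for every relation \eqref{relation} with $\dist(y,j)\le R-2D$. The outcomes of measuring all checks are admissible, and so is every vector in the image of $d$. For admissible $s$, the correction
\[
t_y=\sum_{i\in B_R(y)}s(y,i)\,\bar z_{y,i}
\]
satisfies $dt_y=s$ on $B_{R-2D}(y)$. We will build a single $t$ with $dt=s$ everywhere that depends linearly and locally on $s$.

\medskip\noindent\emph{Step 2: a resolution of bounded range.}
For $c\in C_0$, define
\begin{equation}\label{projection}
\pi_xc=\sum_i\langle c,\bar z_{x,i}\rangle z_{x,i}=c+\sum_i\langle c,z_{x,i}\rangle\bar z_{x,i}.
\end{equation}
Let $\nu$ be a basis vector located at $w$. Then $\pi_x\nu$ is supported in $B_{2D}(w)$. If $x,y\in B_{R-2D}(w)$, it is a sum of checks to which \eqref{relation} applies, so $d\pi_x\nu=0$ and $\pi_y\pi_x\nu=\pi_x\nu$.

For $1\le m\le k$, let $C_m$ have as a basis the symbols $(x_m,\dots,x_1;\nu)$. Here $\nu$ is a basis vector at some $w$, and the \emph{labels} $x_i$ lie in $B_{R-2Dm}(w)$. The symbol is located at $w$, and we extend the notation linearly in $\nu$. Define $d:C_m\to C_{m-1}$ by
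\[
d(x_m,\dots,x_1;\nu)=(x_m,\dots,x_2;\pi_{x_1}\nu)+\sum_{i=2}^m(x_m,\dots,\widehat{x_i},\dots,x_1;\nu),
\]
where a hat denotes omission and a symbol without labels is an element of $C_0$. In every degree, $d$ moves locations by at most $2D$. Also $d^2=0$. In degree one this is $d\pi_x\nu=0$. In higher degrees the terms cancel in pairs, the pair that deletes $x_1$ and $x_2$ because $\pi_{x_2}\pi_{x_1}\nu=\pi_{x_1}\nu$.

For $0\le m<k$, let $h_y:C_m\to C_{m+1}$ prepend the label $y$, giving zero if the result is not a basis symbol. This map preserves locations. We claim:
\begin{quote}
Let $y\in X\subseteq B_{R-2D(m+2)}(w)$, and let $c\in C_m$ use only labels from $X$. If $dc=0$ on $B_D(w)$, then $dh_yc=c$ at $w$.
\end{quote}
For $m=0$, we have $dh_yc=\pi_yc$ at $w$, and the claim follows from \eqref{projection}. For $m\ge1$, only symbols located in $B_{2D}(w)$ matter. On these no truncation occurs, and the formula for $d$ gives $dh_y+h_yd=\mathrm{id}$. Since $h_ydc$ vanishes at $w$, the claim follows.

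\medskip\noindent\emph{Step 3: comparing the local corrections.}
For $|X|\le k+1$, define $\theta(X)\in C_{|X|-1}$ by
\[
\theta(\emptyset)=s,\qquad\theta(\{y\})=t_y,\qquad\theta(X)=h_{\min X}\,\theta(\partial X)\quad(|X|\ge2),
\]
using a fixed order on $V$ and extending linearly. Only labels from $X$ occur in $\theta(X)$. For nonempty $X$,
\begin{equation}\label{coherent}
d\theta(X)=\theta(\partial X)\quad\text{at every $w$ with }X\subseteq B_{R-2D|X|}(w).
\end{equation}
For $|X|=1$ this is Step 1. For larger $X$, induction gives $d\theta(\partial X)=\theta(\partial\partial X)=0$ on $B_D(w)$, and the claim of Step 2 applies.

Put $\Theta(\y)=\theta(\phi(\y))$. We have $12kD+2D\le R-2D(k+1)$. So Lemma~\ref{dimension}(i), (ii) and \eqref{coherent} imply, for every $4D$-path $\y=(y_0,\dots,y_m)$ with $0\le m\le k$,
\begin{equation}\label{paths}
d\Theta(\y)=\sum_i\Theta(\partial_i\y)\quad\text{on }B_{2D}(y_m).
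\end{equation}

\medskip\noindent\emph{Step 4: collating.}
Let $e_y$ be the projection onto the coordinates located at $y$, and let $a_y=de_y+e_yd$. Then
\[
\sum_ye_y=\mathrm{id},\qquad\sum_ya_y=0,\qquad da_y=a_yd .
\]
The map $a_y$ reads and writes only within $B_{2D}(y)$. Hence $e_{y_0}a_{y_1}\cdots a_{y_m}$ and $a_{y_0}a_{y_1}\cdots a_{y_m}$ vanish unless $\y$ is a $4D$-path. Summing over all tuples, define
\[
t^{(m)}=\sum_{\y\in V^{m+1}}e_{y_0}a_{y_1}\cdots a_{y_m}\Theta(\y)\in C_0,\qquad
\omega_m=\sum_{\y\in V^{m+1}}a_{y_0}\cdots a_{y_m}\Theta(\y)\in C_{-1},
\]
with $\omega_{-1}=s$. Moving $d$ to the right and applying \eqref{paths} gives
\[
dt^{(m)}=\omega_m+\sum_{i=0}^m\sum_{\y}e_{y_0}a_{y_1}\cdots a_{y_m}\Theta(\partial_i\y)=\omega_m+\omega_{m-1}.
\]
Indeed, the terms with $i\ge1$ vanish on summing over $y_i$, and the term $i=0$ gives $\omega_{m-1}$ on summing over $y_0$. By Lemma~\ref{dimension}(iii), $\omega_k=0$. Therefore $t=\sum_{m=0}^kt^{(m)}$ satisfies $dt=s$.

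The map $T:s\mapsto t$ is linear. The maps $s\mapsto t_y$ have range $D$, the $h_y$ and $e_y$ have range zero, and each $a_y$ has range $2D$. Thus $T$ has range at most $(2k+1)D$.

\medskip\noindent\emph{Step 5: the state.}
Start from $\ket0^{\otimes n}$, record the value of each check in an ancilla, and apply the Pauli operator $Ts$ controlled on the recorded values $s$. The checks commute and have bounded size and overlap, and $T$ is linear of bounded range. This is therefore an extended Clifford circuit whose depth and number of qubits per vertex depend only on $\Delta$ and $D$. Its output is stabilized by every check. In particular, it is stabilized by $z_{j,i}$ for $i\in B_{4D}(j)$, so it has marginal $\tau_j$ by Lemma~\ref{compare}(iii).

Conversely, any state with marginals $\tau$ is stabilized by every check. It remains to show that the checks span $\ker d\subseteq C_0$, for then they stabilize a single pure state. For a basis vector $\nu$ at $w$, the vector $\nu'=\nu+Td\nu$ lies in $\ker d$ and is supported in $B_{(2k+2)D}(w)$. Every $z_{w,i}$ is either a check or supported away from this ball, so $\nu'$ commutes with all of them. By \eqref{projection}, $\nu'=\pi_w\nu'$, which is a sum of checks. Finally, every $c\in\ker d$ equals $c+Tdc$ and so is a sum of vectors $\nu'$.
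\end{proof}

\subsection{Local witnesses of state complexity}

Yu and Wei bound circuit depth from below by inspecting marginals~\cite{YW23}. For Clifford circuits, Theorem~\ref{clifford} shows that superconstant complexity always has a witness of this local kind.

\begin{corollary}
Let $R,D''$ be as in Theorem~\ref{clifford}, and let $\rho$ be any state on a graph of degree at most $\Delta$. Suppose that $\rho$ is mixed, or that it is not the output of an extended Clifford circuit of depth $D''$ with at most $D''$ qubits per vertex. Then, on some ball of radius $R+3D$, its marginal differs from that of every depth-$D$ Clifford circuit on the graph.
\end{corollary}

\begin{proof}
Otherwise the marginals of $\rho$ have an $(R,0)$-atlas of Clifford circuits, and $\rho$ is the unique state of Theorem~\ref{clifford}.
\end{proof}

This applies, for example, to the maximally mixed state of any stabilizer code with a logical qubit. The radius does not depend on the length or the distance of the code.

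\section{Conclusion and Discussion}

On unfoldable graphs, the marginals of a shallow state can be efficiently converted back into a constant-depth circuit. They can also be checked for low complexity one ball at a time. The class includes almost all regular graphs, so neither conclusion depends on boundaries being small. For Clifford circuits, bounded degree alone gives the exact local-to-global principle.

We have not settled the problem for arbitrary gates on arbitrary graphs. Folding needs covers in which most short cycles stay closed, and we do not know how to find them for high-dimensional expanders. The proof of Theorem~\ref{clifford} avoids covers by adding many overlapping corrections, which uses the linear structure of Pauli operators. Whether that theorem holds for general gates is the main question we leave. A constructive and robust version would give polynomial-time learning on every known bounded-degree graph.

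Two smaller questions also remain. Our learner is given the interaction graph, whereas the uniqueness theorem of~\cite{YW23} does not need it, and it would be useful to infer an unfolding from the marginals themselves. Also, the depth we obtain is exponential in $D$, compared with linear on lattices~\cite{LL25}. We do not know whether this is necessary.

\begin{thebibliography}{YSCZ26}

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer.
\newblock \emph{The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem[BG22]{BG22}
A.~Broadbent and A.~B. Grilo.
\newblock QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge.
\newblock \emph{SIAM J. Comput.}, 51, 2022.

\bibitem[Bol88]{Bol88}
B.~Bollob\'as.
\newblock The isoperimetric number of random regular graphs.
\newblock \emph{European J. Combin.}, 9:241--244, 1988.

\bibitem[BT82]{BT82}
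R.~Bott and L.~W. Tu.
\newblock \emph{Differential Forms in Algebraic Topology}.
\newblock Springer, 1982.

\bibitem[CPF$^+$10]{CPF10}
M.~Cramer, M.~B. Plenio, S.~T. Flammia, R.~Somma, D.~Gross, S.~D. Bartlett, O.~Landon-Cardinal, D.~Poulin, and Y.-K. Liu.
\newblock Efficient quantum state tomography.
\newblock \emph{Nature Communications}, 1:149, 2010.

\bibitem[CW20]{CW20}
J.~Cotler and F.~Wilczek.
\newblock Quantum overlapping tomography.
\newblock \emph{Phys. Rev. Lett.}, 124:100401, 2020.

\bibitem[Haa13]{Haa13}
J.~Haah.
\newblock Commuting Pauli Hamiltonians as maps between free modules.
\newblock \emph{Commun. Math. Phys.}, 324:351--399, 2013.

\bibitem[Has13]{Has13}
M.~B. Hastings.
\newblock Trivial low energy states for commuting Hamiltonians, and the quantum PCP conjecture.
\newblock \emph{Quantum Inf. Comput.}, 13:393--429, 2013.

\bibitem[HKK$^+$26]{HKK26}
F.~Hu, C.~Kokail, M.~Kornja\v{c}a, P.~L.~S. Lopes, W.~Gong, S.-T. Wang, X.~Gao, and S.~Ostermann.
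\newblock Learning and generating mixed states prepared by shallow channel circuits.
\newblock arXiv:2604.01197, 2026.

\bibitem[HKP20]{HKP20}
H.-Y. Huang, R.~Kueng, and J.~Preskill.
\newblock Predicting many properties of a quantum system from very few measurements.
\newblock \emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem[HLB$^+$24]{HLB24}
H.-Y. Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau, and J.~R. McClean.
\newblock Learning shallow quantum circuits.
\newblock In \emph{STOC}, 2024.

\bibitem[KKR24]{KKR24}
H.-S. Kim, I.~H. Kim, and D.~Ranard.
\newblock Learning state preparation circuits for quantum phases of matter.
\newblock arXiv:2410.23544, 2024.

\bibitem[KRR$^+$26]{KRR26}
G.~Karaiskos, A.~Raza, D.~Rudolph, D.~E. Koh, and S.~Gharibian.
\newblock Verification complexity and extension of classical shadows.
\newblock arXiv:2609.40107, 2026.

\bibitem[Liu06]{Liu06}
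Y.-K. Liu.
\newblock Consistency of local density matrices is QMA-complete.
\newblock In \emph{APPROX--RANDOM}, 2006.

\bibitem[LL25]{LL25}
Z.~Landau and Y.~Liu.
\newblock Learning quantum states prepared by shallow circuits in polynomial time.
\newblock In \emph{STOC}, 2025. arXiv:2410.23618.

\bibitem[MPX13]{MPX13}
G.~L. Miller, R.~Peng, and S.~C. Xu.
\newblock Parallel graph decompositions using random shifts.
\newblock In \emph{SPAA}, 2013.

\bibitem[Pap20]{Pap20}
P.~Papasoglu.
\newblock Uryson width and volume.
\newblock \emph{Geom. Funct. Anal.}, 30:574--587, 2020.

\bibitem[RF24]{RF24}
C.~Rouz\'e and D.~Stilck Fran\c{c}a.
\newblock Learning quantum many-body systems from a few copies.
\newblock \emph{Quantum}, 8:1319, 2024.

\bibitem[Wor99]{Wor99}
N.~C. Wormald.
\newblock Models of random regular graphs.
\newblock In \emph{Surveys in Combinatorics}. Cambridge University Press, 1999.

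\bibitem[YSCZ26]{YSCZ26}
W.~Yu, F.~Shi, G.~Chiribella, and Q.~Zhao.
\newblock Quantum state determinability from local marginals is universally robust.
\newblock arXiv:2604.05508, 2026.

\bibitem[YW23]{YW23}
N.~Yu and T.-C. Wei.
\newblock Learning marginals suffices!
\newblock arXiv:2303.08938, 2023.

\end{thebibliography}

\end{document}
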